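\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}
\usepackage[round]{natbib}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{\textbf{Central Limit Theorems for Multi-linear Tensor Autoregressive Models in High Dimensions}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A tensor time series often has far more entries per observation than it has observations. Li and Xiao (2021) proved that the least squares estimator of the multi-term tensor autoregressive model is asymptotically normal when the dimensions are fixed. We extend their theorem to growing dimensions. Let $m$ be the largest mode dimension, so that the number of parameters is of order $m^2$, and let $N$ be the total number of observed entries. If $m^2/N\to0$, the estimator is asymptotically normal around a deterministic center, with the same covariance formula. The length of the series may stay bounded, the errors need not be Gaussian, and their covariance need not be separable. The center can be replaced by the true parameter if $m^4/N\to0$. For single entries, with Gaussian errors and comparable dimensions, $m^3/N\to0$ is enough. Neither of these two conditions can be weakened. We then construct a bias-corrected estimator that has the same limit law around the true parameter when $N\ge m^{2+\gamma}$, for any fixed $\gamma>0$. For $m\times m\times m$ tensors it gives asymptotically exact confidence intervals from a fixed number of time points.
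\end{abstract}

\section{Introduction}

Many time series are recorded as arrays. Traffic counts are indexed by origin, destination and hour, and trade flows by exporter, importer and product. One such observation can have thousands of entries, while the series has a few dozen time points. Multi-linear autoregressions suit these data because each term uses only one coefficient matrix per mode. To interpret the fitted matrices one needs their sampling distribution, and it is natural to ask whether the distribution derived for small arrays and long series remains correct.

The multi-linear regression form goes back to \citet{hoff}, and \citet{chen} developed the autoregression for matrices. \citet{lx} introduced the tensor autoregressive model TenAR($p$), with several lags and several terms per lag. Their Theorem~1 is a central limit theorem for the least squares estimator (LSE) in fixed dimensions. For $T$ observations with a growing number $d$ of entries, they give the spectral norm rate $\sqrt{d/T}$ under $d\log d/T\to0$, and leave inference for future work.

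Later high dimensional studies concentrate on error bounds. For $m\times m$ matrices, \citet{jiang} show that the LSE is consistent when $m^3/T\to0$, and go on to banded and sparse coefficients. \citet{xu} obtain sharper rates for regularized matrix autoregressions, and \citet{ghosh} treat a regularized additive tensor model. We have not found in this literature a limit law for the LSE of the TenAR model with growing dimensions and dense coefficient matrices.

This paper supplies one. Let $m$ be the largest mode dimension and $N=Td$. We show that the LSE is asymptotically normal, with the covariance of Li and Xiao, as soon as $m^2/N\to0$. This condition only asks for many more scalar observations than parameters. It contains no logarithm, and it allows $T$ to be bounded. The normal law is centered at a biased value, and we find the exact conditions under which the bias can always be ignored. We also remove the bias when $N\ge m^{2+\gamma}$, without estimating the $d\times d$ error covariance. Table~\ref{tab} shows what the results mean when all modes have dimension $m$.

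\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\toprule
Order of the tensor & $K=2$ & $K=3$ & $K=4$ & $K\ge5$\\
\midrule
LSE, around its own center & $T\to\infty$ & any $T$ & any $T$ & any $T$\\
LSE, single entries (Gaussian errors) & $T/m\to\infty$ & $T\to\infty$ & any $T$ & any $T$\\
LSE, all linear functionals & $T/m^2\to\infty$ & $T/m\to\infty$ & $T\to\infty$ & any $T$\\
Corrected estimator, all linear functionals & $T\ge m^\gamma$ & $T\ge26$ & $T\ge10$ & not needed\\
\bottomrule
\end{tabular}
\caption{Conditions for asymptotic normality when $d=m^K$ and $m\to\infty$. In the last three rows the center is the true value. The growth conditions in the second and third rows are sharp.}\label{tab}
\end{table}

The proofs borrow several ideas. Showing that a nonlinear remainder concentrates, and treating its mean separately, follows the work of \citet{kol} on covariance operators. \citet{he} control the tensor normal likelihood estimator in spectral norm by applying concentration to a Lipschitz extension of a constrained estimator. We do the same. They locate the mean of the extension by orthogonal symmetry; our model has no such symmetry, and we evaluate the score at that mean instead. The bias correction builds on the sample-split Taylor expansions of \citet{kl} and the predictable weights of \citet{desh}. Its recursive form is what allows dependent data and bounded $T$.

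Section~\ref{sec:model} sets out the model and Section~\ref{sec:est} the estimators. The theorems are stated in Section~\ref{sec:asy}, and Section~\ref{sec:con} describes their limits. The proofs are in the appendices.

\section{Tensor Autoregressive Models with Growing Dimensions}\label{sec:model}

\subsection{The model}

Let $\mathcal X_t\in\mathbb R^{d_1\times\cdots\times d_K}$ with $K\ge2$, and put $x_t=\vect(\mathcal X_t)$. In vector form the TenAR($p$) model is
\begin{equation}\label{model}
x_t=\sum_{i=1}^p\Phi^{(i)}(\theta)x_{t-i}+e_t,\qquad
\Phi^{(i)}(\theta)=\sum_{r=1}^{R_i}A_K^{(ir)}\otimes\cdots\otimes A_1^{(ir)},
\end{equation}
where $A_k^{(ir)}$ is $d_k\times d_k$ and $\theta=(A_k^{(ir)})$. Let $\Theta$ be the linear space of all such arrays of matrices. We write $\Phi(\vartheta)=(\Phi^{(i)}(\vartheta))_{i\le p}$ for $\vartheta\in\Theta$, and $\Phi=\Phi(\theta)$ for the true value. The data are $x_{1-p},\dots,x_T$, so there are $T$ equations. The numbers $K,p,R_i$ are fixed and known. Set
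\[
d=\prod_kd_k,\qquad m=\max_kd_k,\qquad N=Td,\qquad \mu=m+\log^2N,\qquad \eps=\mu/\sqrt N .
\]
Limits are taken along sequences of models with $N\to\infty$. Note that $\eps\to0$ if and only if $m^2/N\to0$.

\textbf{Notations.} The spectral and Frobenius norms are $\|\cdot\|_s$ and $\|\cdot\|_F$. For $q\times q$ matrices let $\ip AB=\tr(A'B)/q$, let $|A|_2=\|A\|_F/\sqrt q$, and let $|A|_1$ be the nuclear norm divided by $q$. On $\Theta$, the inner product and $|\cdot|_1$ are summed over the blocks, $|\cdot|_2$ is the Hilbert norm, and $\|\cdot\|_s$ is the maximum over the blocks. Thus $|\cdot|_1$ and $\|\cdot\|_s$ are dual, and $\|v\|_s\le\sqrt m\,|v|_2$. The induced norms of linear maps are $\|\cdot\|_{2\to2}$ and $\|\cdot\|_{s\to s}$.

The following assumptions hold throughout, with a fixed constant $\kappa$.

\begin{assumption}\label{a1}
The $e_t$ are IID with mean zero and covariance $\Sigma$, where $\lambda_{\min}(\Sigma)\ge1/\kappa$. Their law satisfies the logarithmic Sobolev inequality $\mathrm{Ent}\{f^2(e_t)\}\le\kappa\E\|\nabla f(e_t)\|^2$ for smooth $f$.
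\end{assumption}

\begin{assumption}\label{a2}
The process is stationary and causal: $x_t=\sum_{j\ge0}\Psi_je_{t-j}$ with $\sum_j\|\Psi_j\|_s\le\kappa$.
\end{assumption}

\begin{assumption}\label{a3}
The scaling is such that $|A_k^{(ir)}|_2=1$ for $k<K$. Moreover $\|\theta\|_s\le\kappa$, and for all $i,k$ the Gram matrix $(\ip{A_k^{(ir)}}{A_k^{(il)}})_{r,l\le R_i}$ has smallest eigenvalue at least $1/\kappa$.
\end{assumption}

Assumption~\ref{a1} covers Gaussian errors with any well-conditioned covariance. The inequality in it also holds for uniformly log-concave laws and their Lipschitz images. Assumption~\ref{a3} is a uniform version of the linear independence that \citet{lx} use for identifiability. Positive constants $c,C$ may depend on the fixed quantities, but not on $T$ or the dimensions.

\subsection{Identifiability}

Rescaling the factors within a term can leave $\Phi$ unchanged, and for $K=2$ so can mixing the terms of one lag. We remove these directions as follows. For $\vartheta=(B_k^{(ir)})$, let $V_\vartheta$ be the space of $v\in\Theta$ such that
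\[
\ip{v_k^{(ir)}}{B_k^{(ir)}}=0\ \text{ for all $i,r$ and $k<K$}\quad(K\ge3),\qquad
\ip{v_1^{(ir)}}{B_1^{(il)}}=0\ \text{ for all $i,r,l$}\quad(K=2).
\]
Write $V=V_\theta$. Since the dimension of $V$ grows, we state limit laws for scalar functionals.

\begin{definition}
A real functional $g$ of $\Phi$ is \emph{regular} if $\vartheta\mapsto g(\Phi(\vartheta))$ extends to a holomorphic function, bounded by $C$, on the complex ball $|\vartheta-\theta|_2<c$. We denote by $\nabla g\in V$ its gradient at $\theta$ along $V$.
\end{definition}

Examples are $\ip W{\Phi^{(i)}}$ with $|W|_2\le1$, and $|\Phi^{(i)}|_2^2$. The main example concerns the coefficient matrices. Suppose $K\ge3$ or all $R_i\le1$. Near $\theta$, the terms of \eqref{model} are then unique up to order and scaling \citep{sb}. Normalize them as in Assumption~\ref{a3}, and match the order and signs to $\theta$. The resulting array $\nu(\vartheta)$ is obtained by dividing $B_k^{(ir)}$ by $\ip{B_k^{(ir)}}{B_k^{(ir)}}^{1/2}$ for $k<K$, and multiplying $B_K^{(ir)}$ by the product of these numbers. Hence the \emph{coefficient functional}
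\[
g_v=\ip v{\nu(\vartheta)},\qquad v\in\Theta,\quad |v|_2\le1,
\]
is regular, and $\nabla g_v$ is the projection of $v$ on $V$. The scaled entry $A_k^{(ir)}[a,b]/\sqrt{d_k}$ is of this form, with $|v|_2=1$ and $|v|_1=d_k^{-1/2}$.

\section{Estimation}\label{sec:est}

\subsection{Least squares}

Fix any constant $M\ge1+\max_i\|\Phi^{(i)}\|_s$. The LSE is $\hat\Phi=\Phi(\hat\vartheta)$, where $\hat\vartheta$ is a global minimizer of
\[
\hat L(\vartheta)=\frac1{2N}\sum_{t=1}^T\Big\|x_t-\sum_{i=1}^p\Phi^{(i)}(\vartheta)x_{t-i}\Big\|^2
\quad\text{subject to}\quad\max_i\|\Phi^{(i)}(\vartheta)\|_s\le M .
\]
We will show that, with probability tending to one, $\hat\Phi$ exists, is unique, and leaves the constraint inactive. If $d/T\to0$, as in all the asymptotics of \citet{lx}, the constraint can be deleted. Estimators are defined arbitrarily on the events where their definitions fail.

\subsection{Sequential bias correction}\label{sec:corr}

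Denote the derivative of the fitted value in the direction $v$ by
\[
f_t^\vartheta(v)=\frac{\partial}{\partial s}\sum_i\Phi^{(i)}(\vartheta+sv)x_{t-i}\Big|_{s=0},\qquad f_t=f_t^\theta .
\]
Fix integers $J\ge1$ and $S\ge J^2+1$. Cut the equations into consecutive blocks $\mathcal B_0,\dots,\mathcal B_{S-1}$ of length $n=\lfloor T/S\rfloor$. Let $\hat g_b$ be the value of $g$ at the LSE computed from $\mathcal B_b$. Let $\theta_0$ be any array that represents the LSE from $\mathcal B_0$. Define a symmetric operator $H_b$ and a polynomial map $U_b$ on $V_{\theta_0}$ by
\[
\ip v{H_bv}=\frac1{nd}\sum_{t\in\mathcal B_b}\|f_t^{\theta_0}(v)\|^2,\qquad
\ip v{U_b(h)}=\frac1{nd}\sum_{t\in\mathcal B_b}f_t^{\theta_0}(v)'\Big(x_t-\sum_i\Phi^{(i)}(\theta_0+h)x_{t-i}\Big).
\]
For $1\le j,l\le J$, let the double index $jl$ refer to block number $(j-1)J+l$, and put
\[
P_{j0}=I,\qquad P_{jl}=P_{j,l-1}(I-H_0^{-1}H_{jl}),\qquad
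\psi_j(h)=h+\sum_{l=1}^JP_{j,l-1}H_0^{-1}U_{jl}(h).
\]
Starting from $G_0(h)=g(\Phi(\theta_0+h))$, define functions near the origin of $V_{\theta_0}$ by
\begin{equation}\label{rec}
G_j(h)=G_{j-1}(0)+\ip{a_{j-1}(h)}{\psi_j(h)},\qquad a_{j-1}(h)=\int_0^1\nabla G_{j-1}(sh)\,ds .
\end{equation}
The corrected estimator and its scale estimate are
\[
\tilde g=G_J(0)-\hat g_1+\bar g,\qquad \bar g=\frac1S\sum_b\hat g_b,\qquad \hat s^2=\frac1{S-1}\sum_b(\hat g_b-\bar g)^2 .
\]
The number $G_J(0)$ is a finite expression in the derivatives at zero, up to order $J$, of $G_0$ and the $\psi_j$.

To see the purpose of \eqref{rec}, let $h^*$ satisfy $\Phi(\theta_0+h^*)=\Phi$. Then $\psi_j(h^*)-h^*$ is a sum of martingale differences, and hence so is $G_j(h^*)-g(\Phi)$. Also $\psi_j$ is nearly constant, so each step makes $G_j$ flatter. After $J$ steps the observable $G_J(0)$ can stand in for $G_J(h^*)$. The term $\bar g-\hat g_1$ restores the variance of the full sample.

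\section{Asymptotics}\label{sec:asy}

\subsection{Asymptotics for the LSE in the multi-term TenAR($p$) model}

Define symmetric operators on $V$ by
\[
\ip v{Hv}=\frac1d\E\|f_t(v)\|^2,\qquad \ip v{\Omega v}=\frac1d\E\{f_t(v)'\Sigma f_t(v)\},\qquad \Xi=H^{-1}\Omega H^{-1},
\]
and let $\sigma_g^2=\ip{\nabla g}{\Xi\nabla g}$. The eigenvalues of $\Xi$ lie between two positive constants. Let $\ell\in V$ solve the linearized normal equations
\begin{equation}\label{ell}
\ip v{H\ell}=\frac1N\sum_{t=1}^Te_t'f_t(v),\qquad v\in V .
\end{equation}
Its covariance is $\Xi/N$. When $K\ge3$ or all $R_i\le1$, this is the matrix $\Xi_2/T$ of \citet[Theorem~1]{lx}, written in our scaling of the factors.

\begin{theorem}\label{t1}
Assume $m^2/N\to0$. Let $g$ be regular with $\sigma_g\to\sigma\ge0$.
\begin{itemize}
\item[(i)] There is a nonrandom $b_g$ with $|b_g|\le C\eps^2$ such that
\[
\sqrt N\{g(\hat\Phi)-g(\Phi)-b_g\}=\sqrt N\ip{\nabla g}\ell+O_p(\eps)\ \Rightarrow\ \mathcal N(0,\sigma^2).
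\]
\item[(ii)] If $m^4/N\to0$, then $\sqrt N\{g(\hat\Phi)-g(\Phi)\}\Rightarrow\mathcal N(0,\sigma^2)$.
\item[(iii)] If the errors are Gaussian and $g=g_v$ with $|v|_2=1$, then $|b_g|\le C\eps^2|v|_1$. In particular, the conclusion of (ii) holds for the scaled entries of $A_k^{(ir)}$ if $m^4/(d_kN)\to0$.
\end{itemize}
\end{theorem}

No part of the theorem requires $T\to\infty$. In fixed dimensions, part (ii) and the Cram\'er--Wold device give back the joint limit law of Li and Xiao, under our stronger condition on the errors. The proof is in Appendix~\ref{app:proofs}.

\subsection{Sharpness of the conditions}

The bias is already present in the simplest model.

\begin{theorem}\label{t2}
Let $p=R_1=1$, $A_k=I$ for $k<K$, $A_K=\phi I$ and $e_t\sim\mathcal N(0,(1-\phi^2)I)$, with $0<\phi<1$ fixed. Assume $T\ge2$ and $m^2/N\to0$. For $g=\tr(\Phi)/d$,
\begin{equation}\label{bias}
b_g=-\frac{\phi\tau_T}N\Big\{\sum_{k=1}^Kd_k(d_k+1)-2(K-1)\Big\}+O(\eps^3),\qquad \tau_T=\frac1T\sum_{j=0}^{T-1}(1-\phi^{2j}).
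\end{equation}
If $\liminf m^4/N>0$, then $\liminf\sqrt N|b_g|>0$, both for this $g$ and for one of the coefficient functionals $\tr(A_k)/d_k$. If $\liminf m^3/N>0$, the same is true for one of the scaled entries $A_k[a,a]/\sqrt{d_k}$. The indices $k,a$ may depend on $N$.
\end{theorem}

Thus, for every $K$ and every shape of the tensor, $m^4/N\to0$ is the exact condition for the theorem of Li and Xiao to hold without recentering in all models and directions. When the $d_k$ are comparable, $m^3/N\to0$ is the exact condition for single entries in Gaussian models.

\subsection{Asymptotics for the corrected estimator}

\begin{theorem}\label{t3}
Let $N\ge m^{2+\gamma}$ for a fixed $\gamma>0$. Fix $J>4/\gamma$ and $S\ge J^2+1$, and assume that $S$ divides $T$ or that $T\to\infty$. If $g$ is regular with $\sigma_g\to\sigma>0$, then
\[
\sqrt N\{\tilde g-g(\Phi)\}\Rightarrow\mathcal N(0,\sigma^2),\qquad
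\sqrt S\,\{\tilde g-g(\Phi)\}/\hat s\Rightarrow t_{S-1}.
\]
If $m^4/N\to0$, the second limit also holds with $g(\hat\Phi)$ in place of $\tilde g$, and any fixed $S\ge2$ may be used.
\end{theorem}

The correction therefore costs no asymptotic variance. When $T$ is fixed, one takes $S=T$. For $m\times m\times m$ tensors, $\gamma=1$ and $J=5$ show that $T=26$ equations are enough for intervals of length $O_p(N^{-1/2})$, although $\Sigma$ is an unknown $m^3\times m^3$ matrix. Studentizing by block estimates is the device of \citet{im}. It works here despite their bias, because blocks of equal length have the same bias.

\section{Conclusion}\label{sec:con}

The covariance formula of \citet{lx} stays valid as long as the number of parameters is negligible against the number of observed entries. The centering fails earlier, at $N\asymp m^4$. It can be repaired down to $N=m^{2+\gamma}$, even for series of bounded length.

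Several questions are not settled here. We do not estimate $b_g$ when $N/m^2$ grows more slowly than every power of $m$. Assumption~\ref{a1} is stronger than the second moment condition that suffices in fixed dimensions. The theorems concern the global minimizer, and say nothing on whether alternating least squares finds it. Finally, we have not treated the likelihood estimator for separable covariances.

\appendix

\section{Some Basic Inequalities}

In both appendices $\eps\to0$ and $N$ is large. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability at most $Ce^{-\mu}$. This is smaller than every negative power of $N$.

\subsection{Concentration}

Let $\bx$ stack $x_{1-p},\dots,x_T$. By Assumption~\ref{a2} it is the image of the errors under a linear map of norm at most $\kappa$. The logarithmic Sobolev inequality tensorizes and implies Gaussian concentration \citep[Chapter~5]{led}. Truncating the series and passing to the limit, we get for every 1-Lipschitz $f$
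\begin{equation}\label{lip}
P\{|f(\bx)-\E f(\bx)|>C\sqrt u\}\le2e^{-u}.
\end{equation}
By \citet[Theorem~2.3]{adam}, a centered vector with this property satisfies, for every matrix $Q$,
\begin{equation}\label{hw}
P\{|\bx'Q\bx-\E\bx'Q\bx|>C(\sqrt u\|Q\|_F+u\|Q\|_s)\}\le2e^{-u}.
\end{equation}
In particular $\mathrm{Var}(\bx'Q\bx)\le C\|Q\|_F^2$. Suppose $w(\bx)\in\Theta$ is $\lambda N^{-1/2}$-Lipschitz for $|\cdot|_2$. For unit vectors $y,z$, the function $y'w_k^{(ir)}z$ is $\lambda\sqrt{m/N}$-Lipschitz. Applying \eqref{lip} with $u=C\mu$ on nets of the two spheres gives
\begin{equation}\label{opconc}
\|w-\E w\|_s\le C\lambda\eps\quad\text{w.o.p.}
\end{equation}

The assumptions keep the eigenvalues of the spectral density of $x_t$ between two positive constants. Hence, for all $d\times d$ matrices $M_i$,
\begin{equation}\label{cov}
c\sum_i|M_i|_2^2\le\frac1d\E\Big\|\sum_{i=1}^pM_ix_{t-i}\Big\|^2\le C\sum_i|M_i|_2^2 .
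\end{equation}
For $0\le i,j\le p$ and a $d\times d$ matrix $W$, define
\[
\hat\Gamma_{ij}(W)=\frac1N\sum_{t=1}^Tx_{t-i}'Wx_{t-j},\qquad\Gamma_{ij}=\E\hat\Gamma_{ij},\qquad D_{ij}=\hat\Gamma_{ij}-\Gamma_{ij}.
\]
The bound on the spectral density and \eqref{hw} give
\begin{equation}\label{point}
|\Gamma_{ij}(W)|\le C|W|_1,\qquad P\Big\{|D_{ij}(W)|>C\Big(|W|_2\sqrt{u/N}+\|W\|_s\,u/N\Big)\Big\}\le2e^{-u}.
\end{equation}

\begin{lemma}\label{dev}
Let $W=W_K\otimes\cdots\otimes W_1$ and $k\ne l$. Each of the following holds w.o.p.
\begin{itemize}
\item[(a)] For all factors, $|D_{ij}(W)|\le C\eps\prod_q\|W_q\|_s$.
\item[(b)] For given nonrandom $W_q$, $q\ne k$, of bounded spectral norm, $|D_{ij}(W)|\le C\eps|W_k|_1$ for all $W_k$.
\item[(c)] For all factors, $|\hat\Gamma_{ij}(W)|$ is at most $C|W_k|_1\prod_{q\ne k}\|W_q\|_s$ and at most $C|W_k|_2|W_l|_2\prod_{q\ne k,l}\|W_q\|_s$. The same bounds hold for $\Gamma_{ij}$ and $D_{ij}$.
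\item[(d)] For given nonrandom $W_q$, $q\ne k,l$, of bounded spectral norm, $|D_{ij}(W)|\le C\eps|W_k|_2|W_l|_2$ for all $W_k,W_l$.
\end{itemize}
\end{lemma}

\begin{proof}
The norms $|\cdot|_1$, $|\cdot|_2$ and $\|\cdot\|_s$ are multiplicative over Kronecker products.

(a) Take a $1/(2K)$-net of the spectral unit ball in each mode. Their product has at most $e^{Cm^2}$ points. Use \eqref{point} with $u=C\mu^2$, and multilinearity.

(b) Let $W_k=yz'$ with unit vectors $y,z$. Then \eqref{point} with $u=C\mu$ gives the bound $C\{\sqrt{\mu/(Nd_k)}+\mu/N\}\le C\eps/d_k$. Nets make this uniform in $y,z$, and the singular value decomposition (SVD) extends it to all $W_k$.

(c) Apply (b) with identity factors. Since $\hat\Gamma_{ii}$ is monotone on positive semidefinite matrices,
\begin{equation}\label{sq}
\hat\Gamma_{ii}(W'W)\le C|W_k|_2^2\prod_{q\ne k}\|W_q\|_s^2 .
\end{equation}
Now use $|\hat\Gamma_{ij}(P'Q)|^2\le\hat\Gamma_{ii}(P'P)\hat\Gamma_{jj}(Q'Q)$. For the first bound write $W_k=P_k'Q_k$ with $|P_k|_2^2=|Q_k|_2^2=|W_k|_1$. For the second, put $W_k'$ in $P$ and the other factors in $Q$. The bounds for $\Gamma_{ij}$ follow from \eqref{point}.

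(d) A single net loses a power of $m$, so we use a dyadic argument in the manner of \citet{bl}. Write $D(X,Y)$ for $D_{ij}(W)$ with $X=W_k$ and $Y=W_l$. We first show that w.o.p., for all integers $b$ with $1\le2^b\le m$ and all $X,Y$ of ranks at most $2^{-b}d_k$ and $2^{-b}d_l$,
\begin{equation}\label{lowrank}
|D(X,Y)|\le C\eps2^{-b}(|X|_2+\eps\|X\|_s)\|Y\|_s .
\end{equation}
For a fixed pair this is \eqref{point} with $u=C2^{-b}\mu^2\ge C\mu$, because $|Y|_2\le2^{-b/2}\|Y\|_s$. The two norms on the right of \eqref{lowrank} are unitarily invariant. For such a norm, the $q\times q$ matrices of rank at most $r$ in the unit ball have a $1/8$-net of size $e^{Crq}$, obtained by discretizing the three factors of the SVD. The difference of two such matrices is a sum of two matrices of rank at most $r$, neither larger in norm than the difference. So the supremum of $|D|$ over the two sets is at most twice its maximum over the nets. A union bound proves \eqref{lowrank}.

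Now let $|X|_2,|Y|_2\le1$. For $a\ge0$, let $X_a$ be the part of the SVD of $X$ with indices in $(2^{-a-1}d_k,2^{-a}d_k]$, and put $\alpha_a=2^{-a/2}\|X_a\|_s$. Since singular values decrease, $\sum_a\alpha_a^2\le4$. Also $|X_a|_1\le2^{-a/2}\alpha_a$. Define $Y_b$ and $\beta_b$ in the same way. We bound the sum of $D(X_a,Y_b)$ over $a\ge b$; for $a<b$ exchange the roles of $X$ and $Y$. Let $z=\lceil2\log_2(1/\eps)\rceil$. By (c) and the Cauchy--Schwarz inequality,
\[
\sum_{a>b+z}|D(X_a,Y_b)|\le C\sum_{a>b+z}2^{-(a-b)/2}\alpha_a\beta_b\le C2^{-z/2}\le C\eps .
\]
By \eqref{lowrank}, the remaining pairs contribute at most
\[
\sum_b\Big|D\Big(\sum_{a=b}^{b+z}X_a,Y_b\Big)\Big|
\le C\eps\sum_b2^{-b/2}\beta_b+C\eps^2\sum_{0\le a-b\le z}2^{(a-b)/2}\alpha_a\beta_b\le C\eps+C\eps^22^{z/2}\le C\eps .\qedhere
\]
\end{proof}

\subsection{Geometry of the model}

\emph{Contracting} mode $k$ with a matrix $Y$ is the linear map that replaces the $k$th Kronecker factor $W_k$ by the number $\ip Y{W_k}$. Its norm for $|\cdot|_2$ is $|Y|_2$. When a lag is fixed we omit its index, and write $\check A_k^{(r)}$ for the basis dual to $A_k^{(1)},\dots,A_k^{(R)}$ in their span. By Assumption~\ref{a3}, $|\check A_k^{(r)}|_2\le C$.

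\begin{lemma}\label{ident}
Let $\Phi_*\in\Phi(\Theta)$ and $\eta=\max_i|\Phi_*^{(i)}-\Phi^{(i)}|_2\le c$. Then $\Phi_*=\Phi(\theta+\delta)$ for some $\delta\in V$ with $|\delta|_2\le C\eta$ and $\|\theta+\delta\|_s\le C\max_i\|\Phi_*^{(i)}\|_s$.
\end{lemma}

\begin{proof}
Fix a lag. Let $B_k^{(r)}$ be factors of $\Phi_*$, and let $Y_k=(\ip{\check A_k^{(s)}}{B_k^{(r)}})_{s,r}$. If $K=2$, contraction with the dual bases gives $Y_1Y_2'=I+O(\eta)$. After mixing the terms we may therefore assume $Y_1=I$.

For $K\ge3$ we use Jennrich's diagonalization argument \citep{harsh}. Contract modes 1 and 2 with the dual bases, and the other modes with $\sum_sw_s\check A_K^{(s)}\otimes\cdots\otimes\check A_3^{(s)}$. This gives $Y_1\Lambda_wY_2'=\mathrm{diag}(w)+O(\eta)$ with $\Lambda_w$ diagonal. Taking $w=(1,\dots,1)$ and $w=(1,\dots,R)$ shows that $Y_1$ is invertible and that its columns are eigenvectors of a matrix $\mathrm{diag}(1,\dots,R)+O(\eta)$. After reordering and rescaling, $Y_1=I+O(\eta)$.

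In both cases, contracting mode 1 with its dual basis shows that $B_K^{(r)}\otimes\cdots\otimes B_2^{(r)}$ is within $C\eta$ of $A_K^{(r)}\otimes\cdots\otimes A_2^{(r)}$. These products thus have a bounded dual basis, and contraction with it gives $|B_1^{(r)}-A_1^{(r)}|_2\le C\eta$. So each term of $\Phi_*$ is within $C\eta$ of the corresponding term of $\Phi$. For $K\ge3$, rescale so that $\ip{A_k^{(r)}}{B_k^{(r)}}=1$ for $k<K$. Contracting a term with its true factors in all modes but one, first leaving out mode $K$, gives $|B_k^{(r)}-A_k^{(r)}|_2\le C\eta$ for all $k$. In both cases $\delta=(B_k^{(r)}-A_k^{(r)})$ lies in $V$.

Finally, $B_k^{(r)}$ is the contraction of $\Phi_*$ with the bounded duals $\check B_l^{(r)}$, $l\ne k$. Hence $|\ip Y{B_k^{(r)}}|\le\|\Phi_*\|_s|Y|_1\prod_{l\ne k}|\check B_l^{(r)}|_1$ for every $Y$, which is the spectral bound.
\end{proof}

Let $\Pi_\vartheta$ be the orthogonal projection on $V_\vartheta$. Define $H_\vartheta$ on $V_\vartheta$ by $\ip v{H_\vartheta v}=\E\|f_t^\vartheta(v)\|^2/d$, with $\vartheta$ held fixed in the expectation.

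\begin{lemma}\label{hess}
If $\|\vartheta-\theta\|_s\le c$, then $\|\Pi_\vartheta\|_{s\to s}$, $\|H_\vartheta^{-1}\|_{2\to2}$ and $\|H_\vartheta^{-1}\|_{s\to s}$ are at most $C$.
\end{lemma}

\begin{proof}
The argument uses only the spectral and Gram bounds of Assumption~\ref{a3}, which persist near $\theta$, so we write it for $\vartheta=\theta$. The blocks of an element of $V^\perp$ are combinations of true factors. Hence $\|(I-\Pi_\theta)v\|_s\le C|v|_2$, which gives the first bound.

Let $v\in V$, fix a lag, and let $\dot\Phi$ be the derivative of $\Phi$ in the direction $v$. For $K\ge3$, contracting $\dot\Phi$ with $\check A_l^{(r)}$ in all modes $l\ne k$ gives
\[
v_k^{(r)}+A_k^{(r)}\sum_{l\ne k}\ip{\check A_l^{(r)}}{v_l^{(r)}}.
\]
For $k<K$ the two summands are orthogonal, so $|v_k^{(r)}|_2\le C|\dot\Phi|_2$. The same bound then follows for $k=K$. For $K=2$, contraction with $\check A_1^{(r)}$ gives $v_2^{(r)}$, and contraction with $\check A_2^{(r)}$ then bounds $v_1^{(r)}$. By \eqref{cov}, $H\succeq cI$.

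Let $\tilde H$ represent the same quadratic form on all of $\Theta$. Split it as $\tilde H_1+\tilde H_2$, where $\tilde H_1$ pairs blocks of the same mode and $\tilde H_2$ pairs blocks of different modes. By \eqref{point}, $|\ip w{\tilde H_2v}|\le C|w|_1|v|_1$, so $\|\tilde H_2v\|_s\le C|v|_2$. Place the mode-$k$ blocks of $v$ side by side in one matrix. Mode-$k$ matricization shows that $\tilde H_1$ multiplies this matrix on the right by a symmetric matrix. The latter has eigenvalues at least $c$, by \eqref{cov} and contraction with the duals in the other modes. Thus $\|\tilde H_1^{-1}\|_{s\to s}\le C$. If $Hv=y$, then $\tilde H_1v=y-\tilde H_2v+(I-\Pi_\theta)\tilde Hv$, and so $\|v\|_s\le C(\|y\|_s+|v|_2)\le C\|y\|_s$.
\end{proof}

\subsection{Derivatives of the loss}

Let $\mathcal G$ be the set of data on which Lemma~\ref{dev} holds for all $i,j,k,l$. In (b) and (d) we let the nonrandom factors range over the products $A'B$, where $A,B$ are identities or true coefficient matrices. There are boundedly many choices, so $\mathcal G$ holds w.o.p.

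With $\Phi^{(0)}=-I$, we have $\hat L(\vartheta)=\frac12\sum_{i,j=0}^p\hat\Gamma_{ij}\{\Phi^{(i)}(\vartheta)'\Phi^{(j)}(\vartheta)\}$. Its derivative in directions $v_1,\dots,v_a$ is a combination of boundedly many \emph{monomials} $\hat\Gamma_{ij}(P'Q)$. Here $P,Q$ are Kronecker products whose factors are identities, blocks of $\vartheta$, and one block from each $v_b$. On $\mathcal G$, for bounded $\|\vartheta\|_s$, Lemma~\ref{dev}(c) and $|A'B|_1\le|A|_2|B|_2$ bound each monomial by
\begin{equation}\label{mono}
C|v_1|_1\prod_{b\ge2}\|v_b\|_s\qquad\text{and by}\qquad C|v_1|_2|v_2|_2\prod_{b\ge3}\|v_b\|_s .
\end{equation}
The same is true with $\Gamma_{ij}$ or $D_{ij}$, and for complex arguments.

Let $L=\E\hat L$. For $\delta\in V$, with gradients taken along $V$, put
\[
F(\delta)=\nabla L(\theta+\delta)-H\delta,\qquad Z(\delta)=\nabla(\hat L-L)(\theta+\delta).
\]
We have $\nabla L(\theta)=0$, $\nabla^2L(\theta)=H$ and $\ell=-H^{-1}Z(0)$. On $\mathcal G$, for $\|\delta\|_s,\|\tilde\delta\|_s\le1$, the bounds \eqref{mono} and Lemma~\ref{dev}(b),(d) give
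\begin{gather}
\|Z(0)\|_s\le C\eps,\qquad\|Z(\delta)-Z(\tilde\delta)\|_s\le C\|\delta-\tilde\delta\|_s,\label{z1}\\
\|F(\delta)\|_s+\|Z(\delta)-Z(0)-\nabla Z(0)\delta\|_s\le C\|\delta\|_s^2,\label{z2}\\
\|\nabla F(\delta)\|_{2\to2}+\|\nabla Z(\delta)\|_{2\to2}\le C(\eps+\|\delta\|_s).\label{z3}
\end{gather}
For two data sets $\bx,\by\in\mathcal G$, let $\Delta Z$ be the difference of their maps $Z$. Write $\bx'Q\bx-\by'Q\by=(\bx-\by)'Q\bx+\by'Q(\bx-\by)$ in each monomial. The Cauchy--Schwarz inequality and \eqref{sq} give
\begin{equation}\label{z4}
|\Delta Z(\delta)|_2\le\frac{C\|\bx-\by\|}{\sqrt N},\qquad|\Delta Z(\delta)-\Delta Z(0)|_2\le\frac{C\|\delta\|_s\|\bx-\by\|}{\sqrt N}.
\end{equation}

\section{Proofs of the Theorems}\label{app:proofs}

\subsection{An expansion of the LSE}

\begin{proposition}\label{exp}
With overwhelming probability the LSE exists, is unique, and equals $\Phi(\theta+\hat\delta)$, where $\hat\delta\in V$ and $\|\hat\delta\|_s\le C\eps$. Moreover, w.o.p.,
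\[
\hat\delta=\ell+\rho(\bx),\qquad g(\hat\Phi)=g(\Phi)+\ip{\nabla g}\ell+r_g(\bx).
\]
Here $\rho$ (in the norm $|\cdot|_2$) and $r_g$ are bounded by $C\eps^2$ and are $C\eps N^{-1/2}$-Lipschitz on the whole sample space. If $d/T\to0$, the same $\hat\Phi$ is the unique unconstrained minimizer with probability tending to one.
\end{proposition}

\begin{proof}
\emph{Step 1: a stationary point.} Let $\mathcal K=\{\delta\in V:\|\delta\|_s\le C_1\eps\}$, and let $\pi$ be the metric projection on $\mathcal K$ for $|\cdot|_2$. Put $\mathcal T(\delta)=-H^{-1}\{F(\delta)+Z(\delta)\}$. In this step the constants $C$ do not depend on $C_1$. By \eqref{z3}, on $\mathcal G$ the map $\pi\mathcal T$ contracts $\mathcal K$ with ratio at most $1/2$. Let $\hat\delta(\bx)$ be its fixed point. By \eqref{z4}, $\hat\delta$ is $CN^{-1/2}$-Lipschitz on $\mathcal G$. Extend it to all $\bx$, with values in $\mathcal K$, by Kirszbraun's theorem followed by $\pi$.

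Let $\bar\delta=\E\hat\delta\in\mathcal K$. By \eqref{opconc}, $\|\hat\delta-\bar\delta\|_s\le C\eps$ w.o.p. Because $\bar\delta$ is nonrandom, Lemma~\ref{dev}(b) gives $\|Z(\bar\delta)\|_s\le C\eps$ w.o.p. Hence $\|Z(\hat\delta)\|_s\le C\eps$ by \eqref{z1}. Lemma~\ref{hess} and \eqref{z2} now give
\[
\|\mathcal T(\hat\delta)\|_s\le C(C_1^2\eps^2+\eps)\le C_1\eps
\]
for a large fixed $C_1$. The projection is therefore inactive, and $\nabla\hat L(\theta+\hat\delta)=0$ w.o.p.

\emph{Step 2: the remainders.} On $\mathcal G$ define
\begin{equation}\label{rho}
\rho=-H^{-1}\{F(\hat\delta)+Z(\hat\delta)-Z(0)\},\qquad
r_g=\ip{\nabla g}\rho+\{g(\Phi(\theta+\hat\delta))-g(\Phi)-\ip{\nabla g}{\hat\delta}\}.
\end{equation}
By Step 1, $\hat\delta=\ell+\rho$ w.o.p. The bounds on $\rho$ and on its Lipschitz constant follow from \eqref{z3}, the second part of \eqref{z4}, and the Lipschitz property of $\hat\delta$. By Cauchy's estimates, the Taylor remainder in $r_g$ is $O(\eps^2)$ on $\mathcal K$ and has gradient $O(\eps)$ there. This gives the bounds on $r_g$. Extend both maps from $\mathcal G$ as in Step 1.

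\emph{Step 3: global minimality.} Let $\Phi_*$ be feasible. Its mode-$k$ factors at lag $i$ span a space of dimension at most $R_i$. Choose an Auerbach basis of this space for the spectral norm, that is, a basis of unit vectors whose coordinate functionals have norm one. By the Hahn--Banach theorem these functionals are given by matrices with $|\cdot|_1=1$. It follows that $\Phi_*^{(i)}$ is a sum of at most $R_i^K$ Kronecker products, each of spectral norm at most $M$. By Lemma~\ref{dev}(a), $|\hat L-L|\le C\eps$ on the whole feasible set.

Suppose the loss at $\Phi_*$ is at most $\hat L(\theta+\hat\delta)$. Then \eqref{cov} gives $|\Phi_*^{(i)}-\Phi^{(i)}|_2^2\le C\eps$. By Lemma~\ref{ident}, $\Phi_*=\Phi(\theta+\hat\delta+h)$ with $h\in V$, $|h|_2^2\le C\eps$ and $\|h\|_s\le C$. Expand $\hat L(\theta+\hat\delta+h)$ in $h$. The linear part vanishes, and by \eqref{z3} the quadratic part is at least $c|h|_2^2$.

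Consider a monomial $\hat\Gamma_{ij}(P'Q)$ with at least three blocks of $h$. If all of them are in $Q$, move one to $P$ using $P_k'Q_k=(Q_k'P_k)'I$. By symmetry we may then assume that $P$ contains at least one block and that $Q$ contains two, $X$ and $Y$, in different modes. By \eqref{sq}, $\hat\Gamma_{ii}(P'P)\le C|h|_2^2$. Bound the other factors of $Q'Q$ by multiples of the identity. Then \eqref{point} and Lemma~\ref{dev}(d) give
\[
\hat\Gamma_{jj}(Q'Q)\le C|X|_2^2|Y|_2^2+C\eps|X'X|_2|Y'Y|_2\le C\eps|h|_2^2 .
\]
So the monomial is at most $C\sqrt\eps|h|_2^2$ in absolute value. Hence $0\ge(c-C\sqrt\eps)|h|_2^2$, and $h=0$. Since $\Phi(\theta+\hat\delta)$ is strictly feasible, it is the unique LSE.

\emph{Step 4: the case $d/T\to0$.} By \eqref{hw} and nets in $\mathbb R^d$, the sample autocovariances are consistent in spectral norm. So there is $\eta\to0$ such that, with probability tending to one, $|D_{ij}(W)|\le\eta|W|_1$ for all $d\times d$ matrices $W$. Let $\Phi_*\in\Phi(\Theta)$ have loss at most $\hat L(\theta+\hat\delta)$, and put $z=\max_i|\Phi_*^{(i)}-\Phi^{(i)}|_2$. Then $cz^2\le C\eta(1+z)^2+C\eps$, so $z=o(1)$ and $|h|_2=o(1)$. Each monomial of degree at least three is now at most $C|P|_2|Q|_2\le C|h|_2^3$. Again $h=0$.
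\end{proof}

\subsection{Proof of Theorem~\ref{t1}}

We first prove a limit theorem for the score that allows bounded $T$.

\begin{lemma}\label{clt}
Let $w\in V$ be nonrandom, with $|w|_2\le C$ and $\ip w{\Omega w}\to\sigma^2$. Let $c_t$ be bounded nonrandom weights with $T^{-1}\sum_tc_t^2\to\omega$. Then $N^{-1/2}\sum_tc_te_t'f_t(w)\Rightarrow\mathcal N(0,\omega\sigma^2)$.
\end{lemma}

\begin{proof}
Write $y_t=f_t(w)/\sqrt d=Bz_t$, where $z_t$ stacks $x_{t-1},\dots,x_{t-p}$. Then $\|B\|_F\le C$ and $\|B\|_s\le C\eta$, where $\eta=\sqrt{m/d}\le1$. By passing to subsequences we may assume that $T\to\infty$ or that $T$ is constant.

Let $T\to\infty$. The martingale differences $e_t'y_t$ have bounded fourth moments, by \eqref{lip} and \eqref{hw}. The conditional variance $T^{-1}\sum_tc_t^2y_t'\Sigma y_t$ has mean tending to $\omega\sigma^2$. It equals $\bx'Q\bx$ with $Q\succeq0$, $\tr Q\le C$ and $\|Q\|_s\le Cm/N$, so its variance is $O(m/N)$. The martingale central limit theorem \citep[Corollary~3.1]{hh} applies.

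Let $T$ be constant, so that $\eta\to0$. Drop the index $t$, and put $\varphi(s)=\E\exp(\mathrm ise'y)$ for $s$ in a bounded interval. The vectors $e$ and $z$ are independent and have bounded covariance matrices. Therefore $\E\{\exp(\mathrm ise'y)\mid z\}$ and $\E\{\exp(\mathrm ise'y)\mid e\}$ are $C\eta$-Lipschitz in $z$ and in $e$. By concentration, both are within $C\eta$ of $\varphi(s)$ in $L^2$. The first of these facts and successive conditioning give
\[
\E\exp\Big(\mathrm i\sum_ts_te_t'y_t\Big)=\prod_t\varphi(s_t)+O(\eta).
\]

To identify $\varphi$ we use the Stein kernel of \citet{cfp}. Assumption~\ref{a1} implies a Poincar\'e inequality, so $|\E\{u'e\,f(e)\}|\le C\|u\|(\E\|\nabla f(e)\|^2)^{1/2}$. The Riesz representation in the $L^2$ closure of the gradients gives a matrix field $\tau=\tau(e)$ with
\[
\E\{u'e\,f(e)\}=\E\{(\tau u)'\nabla f(e)\},\qquad\E\|\tau u\|^2\le C\|u\|^2
\]
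for all vectors $u$. Linear $f$ show that $\E\tau=\Sigma$. Conditioning on $y$ gives
\[
\frac{d\varphi}{ds}=-s\,\E\{y'\tau y\exp(\mathrm ise'y)\}.
\]
By \eqref{hw}, $\E\,\mathrm{Var}(y'\tau y\mid e)\le C\E\|B'\tau B\|_F^2\le C\eta^2$. So at a cost $O(\eta)$ we may replace $y'\tau y$ by $q(e)=\tr\{\tau\Cov(y)\}$. This variable has mean $\ip w{\Omega w}$ and a bounded second moment. Conditioning on $e$, and using the second fact above, gives $d\varphi/ds=-s\ip w{\Omega w}\varphi(s)+O(\eta)$. Hence $\varphi(s)\to\exp(-\sigma^2s^2/2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t1}]
Set $b_g=\E r_g$. By Proposition~\ref{exp} and \eqref{lip}, $|b_g|\le C\eps^2$ and $\mathrm{Var}(r_g)\le C\eps^2/N$. By \eqref{ell}, $\ip{\nabla g}\ell=N^{-1}\sum_te_t'f_t(w)$ with $w=H^{-1}\nabla g$. Lemma~\ref{clt} proves (i). If $m^4/N\to0$, then $\sqrt N\eps^2\to0$, which proves (ii).

For (iii), let $O_s(\cdot)$ denote a bound in $\|\cdot\|_s$, and let $\bar\rho=\E\rho$. By \eqref{opconc}, $\rho=\bar\rho+O_s(\eps^2)$ w.o.p. Inserting this in \eqref{rho}, and using \eqref{z1} and \eqref{z2}, gives
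\[
\rho=-H^{-1}\nabla Z(0)(\ell+\bar\rho)+O_s(\eps^2)\quad\text{w.o.p.}
\]
The variables here have second moments at most $N^C$, so the exceptional event is negligible in expectations. Since $\E\nabla Z(0)=0$,
\[
\bar\rho=H^{-1}\E\{\nabla Z(0)H^{-1}Z(0)\}+O_s(\eps^2).
\]
Let $\xi$ be a standard normal element of $V$, independent of the data. It is the projection of an array with independent $\mathcal N(0,d_k)$ entries in mode $k$, so $\E\|\xi\|_s^2\le Cm^2$. For $u\in\Theta$,
\[
\E\ip u{\nabla Z(0)H^{-1}Z(0)}=\E\,\Cov\big(\ip u{\nabla Z(0)H^{-1}\xi},\ip\xi{Z(0)}\bigm|\xi\big).
\]
For Gaussian data, the covariance formula for quadratic forms gives $|\Cov(D_{ij}(W),D_{kl}(\tilde W))|\le C|W|_1\|\tilde W\|_s/N$. With Lemma~\ref{hess}, the last display is therefore at most $C|u|_1\E\|\xi\|_s^2/N\le C|u|_1\eps^2$. Hence $\|\bar\rho\|_s\le C\eps^2$. Finally, $\hat\delta\in V$ implies $\nu(\theta+\hat\delta)=\theta+\hat\delta+O_s(\eps^2)$. Thus $|b_{g_v}|\le C\eps^2|v|_1+Ce^{-\mu}$, and the last term is absorbed because $|v|_1\ge m^{-1/2}$.
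\end{proof}

\subsection{Proof of Theorem~\ref{t2}}

\begin{proof}
Here $\Cov(x_t)=I$. Let $\Delta=\hat\Phi-\phi I$ and $\hat e_t=e_t-\Delta x_{t-1}$, and work on the event of Proposition~\ref{exp}. The normal equation $\sum_t\hat e_t'Wx_{t-1}=0$ holds for $W=\hat\Phi$, since nearby multiples of $\hat\Phi$ are feasible. It also holds when $W$ is the derivative of $\Phi(\cdot)$ at $\theta+\hat\delta$ in the direction $\hat\delta$. The difference of these two matrices is $\phi I+W_*$, where $W_*$ is a sum of boundedly many Kronecker products of spectral norm $O(\eps^2)$. By Lemma~\ref{dev}(a),(c),
\[
\frac1N\sum_t\hat e_t'W_*x_{t-1}=D_{01}(W_*)-\phi D_{11}(W_*)-\hat\Gamma_{11}(\Delta'W_*)=O(\eps^3).
\]
Hence $N^{-1}\sum_t\hat e_t'x_{t-1}=O(\eps^3)$, which reads
\[
\frac{\tr\Delta}d=\frac1N\sum_te_t'x_{t-1}-D_{11}(\Delta)+O(\eps^3).
\]

The derivative of $\Phi(\cdot)$ at $\theta$ maps $V$ onto the span $\mathcal M$ of the matrices $I\otimes\cdots\otimes W_k\otimes\cdots\otimes I$. Choose an orthonormal basis $(M_a)$ of $\mathcal M$ made of symmetric and antisymmetric matrices. By \eqref{ell}, the image of $\ell$ is
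\[
\Delta_1=\sum_aM_a\,\frac1N\sum_te_t'M_ax_{t-1}.
\]
Since $I\in\mathcal M$, we have $\ip{\nabla g}\ell=N^{-1}\sum_te_t'x_{t-1}$. Apply Lemma~\ref{dev}(b) to the image of $\rho$, and Lemma~\ref{dev}(a) to the terms of $\Delta$ that are nonlinear in $\hat\delta$. This gives $D_{11}(\Delta)=D_{11}(\Delta_1)+O(\eps^3)$. The exceptional event is again negligible, so $b_g=-\E D_{11}(\Delta_1)+O(\eps^3)$.

By Wick's formula, $\Cov(x_s'M_ax_s,e_t'M_ax_{t-1})$ is zero for $s<t$, and for $s\ge t$ it equals
\[
(1-\phi^2)\phi^{2(s-t)+1}\{\tr(M_aM_a')+\tr(M_a^2)\}.
\]
The braces equal $2d$ for symmetric $M_a$ and zero for antisymmetric $M_a$. There are $\sum_kd_k(d_k+1)/2-(K-1)$ symmetric basis elements. Summing over $a$ and $1\le t\le s\le T-1$ proves \eqref{bias}.

In both of the stated regimes $\mu\sim m\to\infty$. Since $\tau_T\ge(1-\phi^2)/2$, we get $|b_g|\ge cm^2/N$. Let $g_k=\tr(A_k)/d_k$, so that $g=\prod_kg_k$. Multiply the expansions of Proposition~\ref{exp} for the $g_k$. Their linear terms have variance $O(1/N)$, and therefore
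\[
b_g=\phi\sum_{k<K}b_{g_k}+b_{g_K}+O(N^{-1}+\eps^4).
\]
Thus $|b_{g_k}|\ge cm^2/N$ for some $k$. Next, $g_k$ is $\sqrt{d_k}$ times the average of the functionals $A_k[a,a]/\sqrt{d_k}$, and $r_g$ is linear in $g$ on $\mathcal G$. One of these functionals therefore has bias at least $cm^{3/2}/N$ in absolute value. Multiplying by $\sqrt N$ proves the claims.
\end{proof}

\subsection{Proof of Theorem~\ref{t3}}

\begin{proof}
Constants may now depend on $\gamma,J,S$. Since $nd\asymp N$, the preceding results apply to each block, with $\eps$ changed by a bounded factor. We work on the intersection of the good events of the $S$ blocks. The condition $N\ge m^{2+\gamma}$ gives $\eps\le CN^{-\gamma/(4+2\gamma)}$, and so
\begin{equation}\label{poly}
\sqrt m\le C\eps^{-1/\gamma},\qquad\sqrt N\le C\eps^{-1-2/\gamma}.
\end{equation}

\emph{Step 1: the pilot.} Two representations of the pilot LSE differ by reordering, rescaling or, for $K=2$, mixing of terms. Such a change is an invertible linear map of $\Theta$ that preserves $\Phi(\cdot)$ and carries one space $V_{\theta_0}$ to the other. The maps $\psi_j$ are equivariant under it, so $G_J(0)$ does not change. By Proposition~\ref{exp} we may therefore assume $\|\theta_0-\theta\|_s\le C\eps$.

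There is $h^*\in V_{\theta_0}$, determined by $\theta_0$ and $\theta$, with $\Phi(\theta_0+h^*)=\Phi$ and $\|h^*\|_s\le C\eps$. Indeed, let $B_k^{(ir)}$ be the blocks of $\theta_0$. For $K\ge3$, multiply $A_k^{(ir)}$ by $|B_k^{(ir)}|_2^2/\ip{A_k^{(ir)}}{B_k^{(ir)}}=1+O(\eps)$ for $k<K$, and compensate in mode $K$. For $K=2$, mix the terms of each lag by the matrix $I+O(\eps)$ that solves the linear conditions defining $V_{\theta_0}$.

\emph{Step 2: the maps $\psi_j$.} The form $H_b-H_{\theta_0}$ is a sum of monomials in $D_{ij}$. Lemma~\ref{dev}(b),(d) bound them at $\theta$, and \eqref{mono} bounds the effect of moving to $\theta_0$. Thus $\|H_b-H_{\theta_0}\|_{2\to2}\le C\eps$. Also $\|H_b-H_{\theta_0}\|_{s\to s}\le C$ by \eqref{mono}. Expand $H_0^{-1}$ in a Neumann series around $H_{\theta_0}^{-1}$. By Lemma~\ref{hess}, the $a$th term has $s\to s$ norm at most $C\min\{C^a,\sqrt m(C\eps)^a\}$. By \eqref{poly} these bounds have a bounded sum. Hence $H_0^{-1}$ is bounded in both operator norms, and
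\[
\|P_{jl}\|_{2\to2}\le C\eps^l,\qquad\|P_{jl}\|_{s\to s}\le C,\qquad\|P_{jJ}\|_{s\to s}\le C\sqrt m\,\eps^J\le C\sqrt\eps .
\]

Write $U_b(h)=U_b(0)-H_bh+Q_b(h)$. Lemma~\ref{dev}(b) at $\theta$ and \eqref{mono} give $\|U_b(0)\|_s\le C\eps$. For complex $h$ with $\|h\|_s\le1$, \eqref{mono} gives $\|Q_b(h)\|_s\le C\|h\|_s^2$ and $\|\nabla Q_b(h)\|_{2\to2}\le C\|h\|_s$. The linear terms in $\psi_j$ telescope, leaving
\[
\psi_j(h)=P_{jJ}h+\sum_lP_{j,l-1}H_0^{-1}\{U_{jl}(0)+Q_{jl}(h)\}.
\]
On the complex ball $\|h\|_s<\sqrt\eps$ we obtain
\begin{equation}\label{psi}
\|\psi_j(h)\|_s\le C\eps,\qquad\|\nabla\psi_j(h)\|_{2\to2}\le C\sqrt\eps .
\end{equation}

\emph{Step 3: flattening.} The $G_j$ are holomorphic on this ball. Put $u=\|h\|_s/\sqrt\eps$ and $[G]=\sup_h(1-u)|\nabla G(h)|_2$. Regularity of $g$ gives $[G_0]\le C$. Differentiating \eqref{rec}, and using the symmetry of the Hessian,
\[
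\nabla G_j(h)=\nabla\psi_j(h)'a_{j-1}(h)+\int_0^1s\,\nabla^2G_{j-1}(sh)\psi_j(h)\,ds .
\]
Here $|a_{j-1}(h)|_2\le[G_{j-1}]/(1-u)$. Cauchy's estimate on a circle of spectral radius $\sqrt\eps(1-su)/2$ around $sh$ gives
\[
|\nabla^2G_{j-1}(sh)v|_2\le\frac{4[G_{j-1}]\,\|v\|_s}{\sqrt\eps\,(1-su)^2}.
\]
Since $\int_0^1(1-su)^{-2}ds=(1-u)^{-1}$, the bounds \eqref{psi} give $[G_j]\le C\sqrt\eps\,[G_{j-1}]$. Thus $[G_j]\le C\eps^{j/2}$. By \eqref{poly} and $J>4/\gamma$,
\begin{equation}\label{flat}
|G_J(0)-G_J(h^*)|\le C\eps^{1+J/2}=o(N^{-1/2}).
\end{equation}

\emph{Step 4: the martingale.} We have $G_{j-1}(h)=G_{j-1}(0)+\ip{a_{j-1}(h)}h$ and $G_0(h^*)=g(\Phi)$. The residuals in $U_b(h^*)$ are the true errors. Hence \eqref{rec} gives the identity
\[
G_J(h^*)-g(\Phi)=\sum_{j,l=1}^J\frac1{nd}\sum_{t\in\mathcal B_{jl}}e_t'f_t^{\theta_0}(w_{jl}),\qquad
w_{jl}=H_0^{-1}P_{j,l-1}'a_{j-1}(h^*).
\]
Set $w_{jl}=0$ if the good event of the pilot block fails. Then $w_{jl}$ depends only on observations that precede $\mathcal B_{jl}$, so each inner sum is a sum of martingale differences. On the good events $|w_{jl}|_2\le C\eps^{(j-1)/2+l-1}$, and by \eqref{sq} the conditional variance of term $(j,l)$ is at most $C|w_{jl}|_2^2/N$. Stop the sum before its conditional variance exceeds $C\eps/N$, and apply Chebyshev's inequality. This shows that every term with $(j,l)\ne(1,1)$ is $O_p(\sqrt{\eps/N})$.

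Let $w=H^{-1}\nabla g$. In the norm $\|\cdot\|_{2\to2}$, the operators $\Pi_{\theta_0}$ and $H_0\Pi_{\theta_0}$ are within $C\eps$ of $\Pi_\theta$ and $H\Pi_\theta$. Also $|a_0(h^*)-\nabla g|_2\le C\eps$. Hence $|w_{11}-w|_2\le C\eps$. By \eqref{sq} and the same stopping argument, replacing $f_t^{\theta_0}(w_{11})$ by $f_t(w)$ costs $O_p(\eps/\sqrt N)$. Put $\lambda_b=(nd)^{-1}\sum_{t\in\mathcal B_b}e_t'f_t(w)$. Together with \eqref{flat} we have shown
\[
G_J(0)=g(\Phi)+\lambda_1+o_p(N^{-1/2}).
\]

\emph{Step 5: the limit laws.} By Theorem~\ref{t1}(i), $\hat g_b=g(\Phi)+\beta+\lambda_b+o_p(N^{-1/2})$. By stationarity the nonrandom $\beta$ is the same for all blocks. It cancels in $\bar g-\hat g_1$ and in $\hat s$. Therefore, up to $o_p(N^{-1/2})$, $\tilde g-g(\Phi)$ is the mean of the $\lambda_b$ and $\hat s$ is their sample standard deviation. We have $Sn/T\to1$. Lemma~\ref{clt}, with weights constant on blocks, shows that the $\sqrt{nd}\,\lambda_b$ converge jointly to $S$ independent $\mathcal N(0,\sigma^2)$ variables. Both limits follow.

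If $m^4/N\to0$, Theorem~\ref{t1} shows that $g(\hat\Phi)-g(\Phi)$ is also the mean of the $\lambda_b$ up to $o_p(N^{-1/2})$. This needs only $S\ge2$, and proves the last statement.
\end{proof}

\end{document}
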